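\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,thm-restate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}

\title{Shallow tanh neural networks have polynomially many zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A nonzero shallow tanh network with one input and $n$ neurons has fewer than $2^n$ real zeros, by Descartes' rule. We prove that the number of zeros is bounded by a polynomial in $n$, with no restriction on the weights or biases. The key step is to show that the neurons cannot cancel each other in a long run of consecutive Taylor coefficients. It follows that a sum of two products of binomials has polynomially many real roots, which answers the binomial case of a question of Grenet, Koiran, Portier and Strozecki. It also follows that a deterministic sample set of polynomial size identifies all shallow tanh networks of a given width. Finally, we show that the number of zeros can be of order $n\log n$, so that no linear bound holds.

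\bigskip\noindent
\textsc{Keywords.} Neural networks, Real zeros, Sparse polynomials, Exponential sums

\smallskip\noindent
\textsc{MSC 2020.} 26C10 (primary); 68T07, 30C15, 41A30 (secondary)
\end{abstract}
\maketitle

\section{Introduction and main result}
How many times can a linear combination of a constant and $n$ functions $\tanh(w_ix+b_i)$ vanish? Clearing denominators turns it into a sum of $2^n$ exponentials, which has at most $2^n-1$ real zeros. The function has only $3n+1$ parameters, but to our knowledge no subexponential bound valid for all weights has been available. In this paper, we prove a polynomial one.

Our starting point is the argument by which Bioli, Gonnella, Marcati and Pichi \cite{BGMP} show that irreducible tanh networks form a manifold. They expand clusters of nearby neurons by divided differences, treat saturated neurons as exponential sums, and separate the resulting pieces by means of private poles. That argument concerns limits of sequences at a fixed width. We make it quantitative, with losses that are polynomial in the width on a logarithmic scale.

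The proof has three ingredients. (i) Divided differences assign to each cluster a size that accounts for all cancellation inside it. (ii) Private poles and private harmonics can be found at small prime indices. This reduces the weakly saturated neurons to a few poles, and the strongly saturated ones to a few exponentials. (iii) The remaining neurons may form a chain of scales without gaps, in which no neuron has a usable private pole. We separate them by a truncated M\"obius inversion. The last step is the main new one.

\subsection{Main result}
\begin{definition}
A \emph{shallow tanh network} with $n$ neurons on $\R^d$ is a function
\[
u(x)=a_0+\sum_{i=1}^n a_i\tanh(w_i^\top x+b_i),\qquad a_i,b_i\in\R,\quad w_i\in\R^d.
\]
We denote by $Z(n)$ the largest number of distinct real zeros of such a function with $d=1$ and $u\not\equiv0$.
\end{definition}

\begin{restatable}[Zeros of shallow tanh networks]{theorem}{mainthm}\label{thm:main}
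There are absolute constants $c,C>0$ such that, for all $n\ge1$,
\[
c\,n\log n\le Z(n)\le C\,n^{C}.
\]
\end{restatable}

The identity $\tanh x=2\coth 2x-\coth x$ gives
\[
\sum_{j=0}^{n-1}2^j\tanh(2^jx)=2^n\coth(2^nx)-\coth x .
\]
Thus tanh neurons can cancel exactly across many scales. For this reason we work with $\coth$.

\begin{definition}
A \emph{reduced coth sum} with $n\ge1$ terms is a function
\begin{equation}\label{eq:f}
f(x)=a_0+\sum_{l=1}^n a_l\,\frac{w_l}{2}\coth\frac{w_l(c_l-x)}{2}
\end{equation}
with real parameters, where $a_l\ne0$ and $w_l>0$ for $l\ge1$, and the pairs $(c_l,w_l)$ are distinct.
\end{definition}

The upper bound follows from the next result by Rolle's theorem.

\begin{restatable}[Nonvanishing of a high derivative]{theorem}{keythm}\label{thm:key}
There is an absolute constant $L_0$ with the following property. Let $f$ be a reduced coth sum with $n$ terms, and let $M=\max(n,L_0)^{10^5}$. Then, apart from at most $M$ points, $\R$ is covered by at most $M^8$ open intervals, on each of which $f$ is analytic and some derivative $f^{(j)}$ with $M-1\le j<2M$ has no zero.
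\end{restatable}

We record two consequences.

\begin{corollary}[Products of binomials]\label{cor:binomials}
Let $g_1,\dots,g_n,h_1,\dots,h_n$ be real univariate polynomials, of any degrees, with at most two monomials each. If $g_1\cdots g_n+h_1\cdots h_n$ is not the zero polynomial, it has at most $Cn^C$ distinct real roots, with $C$ absolute.
\end{corollary}

\begin{corollary}[Universal samples]\label{cor:samples}
Two shallow tanh networks on $\R^d$ with at most $n$ neurons each are equal as soon as they agree at the $O(dn^C)$ points
\[
j\,(1,t,\dots,t^{d-1}),\qquad j\in\{0,\dots,Z(2n)\},\quad t\in\{0,\dots,4n^2(d-1)\}.
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:key} also bounds the zeros of $f'$, of $f''$ and of the primitives of $f$. The polynomial bound therefore holds for logistic and softplus networks, and for the number of modes of a mixture of $n$ logistic densities with arbitrary locations and scales. Our proof gives the exponent $10^6$, which we have not tried to optimize.
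\end{remark}

\subsection{Related work and context}
Bianchini and Scarselli \cite{BS} measure a classifier by the Betti numbers of its decision region. For tanh networks, their upper bounds and the recent ones in \cite{Gh} come from Pfaffian geometry and are exponential in the width, even with one input. Lezeau and Lotz \cite{LL} obtain polynomial bounds for one hidden layer, including a zero count along lines. They require rational weights, and their constants depend on the size of the weights once denominators are cleared. Theorem~\ref{thm:main} has no such hypothesis.

Xia and Xu \cite{XX} construct a deterministic identifying set with $O(dn^24^n)$ points and ask for a smaller one. Corollary~\ref{cor:samples} makes its size polynomial. For generic rather than prescribed points, small identifying sets are provided by \cite{So}.

Grenet, Koiran, Portier and Strozecki \cite[Section~5]{GKPS} single out two cases of Koiran's real $\tau$-conjecture \cite{Ko}. They ask whether a sum of two products of sparse polynomials, or even $g_1\cdots g_n+1$, has polynomially many real roots. The bounds in \cite{GKPS,KPT} address a small number of distinct factors. Corollary~\ref{cor:binomials} answers both questions for binomial factors, however many there are. A related counting problem, for sums of radicals of polynomials, is studied in \cite{BKLNZ}.

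Several of our tools are borrowed. Lemma~\ref{lem:newton} is a version of the cluster expansion in \cite[Section~3.1]{BGMP}. Lemma~\ref{lem:private} quantifies the private pole argument of \cite[Appendix~A]{BGMP}, which goes back to \cite{Fe,VB}. Proposition~\ref{prop:sizes}(ii) is an instance of Tur\'an's power sum method \cite{Tu}, and \eqref{eq:nikolskii} is a known Nikolskii-type inequality, see \cite{Er}. The truncated M\"obius sum and the two dual ranges in Lemma~\ref{lem:middle} are modelled on mollifiers and on the approximate functional equation of the zeta function \cite{Ti}. The lower bound uses P\'olya's principle that high derivatives are governed by the nearest poles \cite{Po}.

\subsection{Structure of the paper}
In Section~\ref{sec:clusters}, we divide the terms of a coth sum into three types and measure the size of each. In Section~\ref{sec:key}, we prove Theorem~\ref{thm:key}, first bounding a Taylor coefficient from below at each point and then passing to intervals. Section~\ref{sec:zeros} proves Theorem~\ref{thm:main} and the corollaries. Two interpolation lemmas are proved in Appendix~\ref{sec:appendix}.

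\subsection{Notation}
Given $n$, we set $L=\max(n,L_0)$ and
\begin{gather*}
\varepsilon=L^{-2},\qquad X=L^{100},\qquad N=5LX^5,\qquad A=X^6,\qquad U=X^7,\\
T=X^{500},\qquad M=T^2,\qquad \W=[M,e^{\varepsilon}M].
\end{gather*}
The letters $c,C$ and the implied constants are absolute. Inequalities between the quantities above hold once the integer $L_0$ is large enough; for example, $M^{O(N)}\le e^{A/20}$. An empty maximum is $0$, and $\ii$ is the imaginary unit.

We use three classical results.
\begin{enumerate}[(F1)]
\item A nonzero function $\sum_j Q_j(x)e^{\lambda_jx}$, with real polynomials $Q_j$ and real $\lambda_j$, has fewer than $\sum_j(1+\deg Q_j)$ real zeros \cite[Part~V, Problem~75]{PS}.
\item If $y$ is large and $y^{3/4}\le h\le y$, then $[y,y+h]$ contains at least $h/(2\log y)$ primes \cite{In}.
\item If $g(x)=\sum_{j=1}^n\alpha_je^{\lambda_jx}$ with real $\lambda_j$, then $|g'(x)|\le (2n/h)\max_{[x-h,x+h]}|g|$ \cite{BE}. Complex coefficients are allowed, as one sees by rotating and taking real parts.
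\end{enumerate}

\section{Removing cancellation between nearby neurons}\label{sec:clusters}
Throughout Sections~\ref{sec:clusters} and~\ref{sec:key}, $f$ is the reduced coth sum \eqref{eq:f}. For real $x\notin\{c_1,\dots,c_n\}$, put
\[
\tau_l=\frac{2\pi}{w_l},\quad z_{l,k}=c_l-x+\ii k\tau_l,\quad B_l=w_l|c_l-x|,\quad \omega_l=w_l\operatorname{sign}(c_l-x).
\]
The number $B_l$ measures the saturation of the $l$-th term at $x$. We study the Taylor coefficients $F(m)=f^{(m-1)}(x)/\Gamma(m)$ for integers $m\in\W$. By the partial fraction expansion and the geometric series for $\coth$, the $l$-th term contributes to $F(m)$ the amount
\begin{equation}\label{eq:expansions}
a_l\sum_{k\in\Z}z_{l,k}^{-m}=\frac{a_l}{\Gamma(m)}\sum_{k\ge1}\frac{e^{-kB_l}}{k}(k\omega_l)^m .
\end{equation}
We speak of \emph{poles} on the left and of \emph{harmonics} on the right.

The following two lemmas are proved in Appendix~\ref{sec:appendix}.

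\begin{lemma}\label{lem:newton}
Let $d\in\{1,2\}$, and let $\sigma$ be a complex measure carried by at most $\nu$ points of $\{\zeta\in\C^d:|\zeta|_\infty\le2\}$. Let $0<r\le1$, and let $h$ be holomorphic on the $r$-neighborhood $V$ of these points in the maximum norm. Then
\[
\Bigl|\int h\,d\sigma\Bigr|\le\Bigl(\frac{36\nu}{r}\Bigr)^{d\nu}\sup_V|h|\max_{j\in\{0,\dots,\nu-1\}^d}\Bigl|\int\zeta^j\,d\sigma\Bigr| .
\]
\end{lemma}

\begin{lemma}\label{lem:schur}
Let $0<q_l\le q$ and $\alpha_l\in\R$ for $1\le l\le n$, and let $0\le p_1<\dots<p_n<k$ be integers. Then
\[
\Bigl|\sum_l\alpha_lq_l^k\Bigr|\le nk^{n^2}\max_j\,q^{k-p_j}\Bigl|\sum_l\alpha_lq_l^{p_j}\Bigr| .
\]
\end{lemma}

Cut $\R$ at the points $c_l$, and at all points where some $B_l$ equals $TXe^{20j\varepsilon}$ or $(M/X)e^{20j\varepsilon}$ with $0\le j\le n+1$. There are fewer than $M$ cuts. Fix one of the resulting open intervals $I$. Each of the two progressions has $n+1$ gaps, and on $I$ each $B_l$ meets at most one of them. Hence there are $\beta_1\in[TX,2TX]$ and $\beta_2\in[M/X,2M/X]$ such that every term has, throughout $I$, one of three types:
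\[
\text{type 1: }B_l\le\beta_1,\qquad
\text{type 2: }e^{20\varepsilon}\beta_1\le B_l\le\beta_2,\qquad
\text{type 3: }B_l\ge e^{20\varepsilon}\beta_2 .
\]
We write $F=F_1+F_2+F_3$ accordingly.

\begin{definition}[Clusters]
Two terms, both of type 1 or both of type 2, are \emph{adjacent} if $|c_l-c_{l'}|+|\tau_l-\tau_{l'}|\le M^{-10}\max(\tau_l,\tau_{l'})$. Two terms of type 3 are adjacent if $|\omega_l-\omega_{l'}|\le M^{-10}\max(w_l,w_{l'})$. A \emph{cluster} $K$ is a connected component for this relation, and the subscript $K$ refers to a fixed member of it. For types 1 and 2, put $(\xi_l,\xi_l')=(c_l-c_K,\tau_l-\tau_K)/\tau_K$ and
\[
\|K\|=\max_{0\le i,j<n}\Bigl|\sum_{l\in K}a_l\,\xi_l^{\,i}\,\xi_l'^{\,j}\Bigr| .
\]
For type 3, put
\[
\mu_{K,k,j}=\sum_{l\in K}a_le^{-kB_l}\Bigl(\frac{w_l}{w_K}-1\Bigr)^j,\qquad \|K\|_k=\max_{0\le j<n}|\mu_{K,k,j}| .
\]
\end{definition}

Within a cluster, $\xi_l$, $\xi_l'$ and $w_l/w_K-1$ are $O(M^{-9})$. Let $K$ have type 1 or 2. Then $\|K\|$ does not depend on $x$, and it is positive because $f$ is reduced. Let $\Delta_K\subset\C^2$ be the polydisc with center $(c_K,\tau_K)$ and radius $M^{-5}\tau_K$. For $h$ holomorphic on $\Delta_K$, Lemma~\ref{lem:newton} gives
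\begin{equation}\label{eq:cluster}
\Bigl|\sum_{l\in K}a_lh(c_l,\tau_l)\Bigr|\le M^{O(n)}\|K\|\sup_{\Delta_K}|h| .
\end{equation}
If $k\ne0$, or if $K$ has type 2, then $c-x+\ii k\tau=z_{K,k}(1+O(M^{-5}))$ on $\Delta_K$, and so
\begin{equation}\label{eq:onepole}
\Bigl|\sum_{l\in K}a_lz_{l,k}^{-m}\Bigr|\le M^{O(n)}\|K\|\,|z_{K,k}|^{-m}.
\end{equation}
For type 2 we also note that
\begin{equation}\label{eq:polesum}
\sum_k|z_{K,k}|^{-m}\le|c_K-x|^{-m}\sum_k\frac1{1+(2\pi k/B_K)^2}\le M|c_K-x|^{-m}.
\end{equation}

\begin{definition}[Heads, groups and sizes]
Let $k_1=X^5$ and $k_3=e^{-10\varepsilon}M/\beta_2\in[X/3,X]$. A \emph{head label} is a pair $(l,k)$ of one of the following forms.
\begin{itemize}
\item The term $l$ has type 1 and $|k|<2k_1$. The label has \emph{node} $1/z_{l,k}$ and \emph{mass} $a_l$.
\item The term $l$ has type 3 and $1\le k\le e^{2\varepsilon}k_3$. The label has node $k\omega_l$ and mass $a_le^{-kB_l}/k$.
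\end{itemize}
There are at most $N$ labels of each type. For $i\in\{1,3\}$, let $\sigma_i$ be the measure with these nodes and masses. With $\gamma_1=1$ and $\gamma_3=1/\Gamma$, the \emph{head} of $F_i$ is
\[
H_i(m)=\gamma_i(m)\int\zeta^m\,d\sigma_i .
\]
Two labels of the same type are \emph{linked} if their nodes satisfy $|\zeta-\zeta'|\le M^{-20}\max(|\zeta|,|\zeta'|)$. A \emph{group} $G$ is a connected component for this relation. Fix a node $\zeta_G$ of $G$ and put, for real $m\in\W$,
\[
\|G\|=\max_{0\le j<N}\Bigl|\int_G\Bigl(\frac{\zeta}{\zeta_G}-1\Bigr)^jd\sigma_i\Bigr|,\qquad
S_G(m)=\gamma_i(m)\|G\|\,|\zeta_G|^m .
\]
Let $S_1$ and $S_3$ be the maxima of $S_G$ over the groups of types 1 and 3. Finally, put
\[
S_2(m)=\max_{K\text{ of type 2}}\|K\|\,|c_K-x|^{-m},\qquad S=\max(S_1,S_2,S_3).
\]
\end{definition}

Labels from different clusters may cancel inside a group. The next lemma finds, for every cluster, indices at which this does not happen.

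\begin{lemma}[Private primes]\label{lem:private}
There are sets $\calP_1\subset[k_1,3k_1/2]$ of $2n$ primes and $\calP_3\subset[k_3,e^\varepsilon k_3]$ of $n$ primes, independent of $x\in I$, such that $K\times\{p\}$ is a union of groups whenever $K$ is a cluster of type $i\in\{1,3\}$ and $p\in\calP_i$.
\end{lemma}
\begin{proof}
Let $p\in[k_1,3k_1/2]$ be prime, and suppose that the labels $(l,p)$ and $(l',k)$ of type 1 are linked at some $x\in I$. Since $|z_{l,p}|\le M\tau_l$,
\[
|c_l-c_{l'}|+|p\tau_l-k\tau_{l'}|\le M^{-15}\tau_l .
\]
Thus $0<k<2p$, and $k=p$ forces $l$ and $l'$ into the same cluster. Call $p$ bad for $(l,l')$ if the inequality holds with some $0<k<2k_1$ different from $p$. If a second prime $p'$ is bad, with index $k'$, then eliminating $\tau_{l'}$ gives $|pk'-p'k|<1$. Hence $p\mid k$, a contradiction. So at most $n^2$ primes are bad for some pair, and (F2) leaves enough others. For type 3, linked labels satisfy $|p\omega_l-k\omega_{l'}|\le M^{-15}w_l$, and the same argument applies.
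\end{proof}

We shall also use a much longer truncation. Let $\widetilde F(m)$ be obtained from $F(m)$ by keeping the poles with $|k|\le M^2$ for types 1 and 2, and the harmonics with $k\le M$ for type 3. Define $E_m\ge0$ by
\[
E_m^2=\sum_{K\text{ of type 1, 2}}\frac{\|K\|^2}{(M\tau_K)^{2m}}
+\sum_{K\text{ of type 3}}\ \sum_{p\in\calP_3}\ \sum_{j<n}\Bigl(\frac{(pw_K)^m}{\Gamma(m)}\,\mu_{K,p,j}\Bigr)^2 .
\]

\begin{proposition}\label{prop:sizes}
The following hold for $x\in I$ and integers $m\in\W$.
\begin{enumerate}[(i)]
\item For $i\in\{1,3\}$, we have $|H_i|\le e^{A/20}S_i$ and $|F_i-H_i|\le e^{-2U}S_i$. For every $i$, we have $|F_i|\le e^{A/10}S_i$.
\item If $G$ is a group of type $i$, then any $N$ consecutive integers of $\W$ include one with $|H_i(m)|\ge e^{-A/10}S_G(m)$.
\item We have $0<E_m\le e^AS(m)$ and $|F(m)-\widetilde F(m)|\le e^{-2M}E_m$.
\end{enumerate}
\end{proposition}
\begin{proof}
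\emph{Step 1: heads.} Lemma~\ref{lem:newton}, applied to each group in the variable $\zeta/\zeta_G-1$ with $r=M^{-5}$, gives $|H_i|\le M^{O(N)}S_i$. The bound on $F_2$ follows from \eqref{eq:onepole} and \eqref{eq:polesum}.

For (ii), let $m_1$ be the first of the $N$ integers, let $G$ have $\nu$ labels, and write $y=\zeta/\zeta_G$. Put $R(y)=\prod(y-y')/(1+|y'|)$, where $y'$ runs over the rescaled nodes of type $i$ outside $G$. This polynomial has degree at most $N-\nu$, and the moduli of its coefficients have sum at most $1$. The measure $y^{m_1}R(y)\sigma_i$ is carried by $G$. Its moments about $1$ of order less than $\nu$ are at most
\[
2^N\max_{m_1\le m<m_1+N}\Bigl|\int y^m\,d\sigma_i\Bigr| .
\]
For $j<N$, the function $(y-1)^j/(y^{m_1}R(y))$ is bounded by $M^{O(N)}$ within distance $M^{-21}$ of $G$. Lemma~\ref{lem:newton} thus bounds $\|G\|$ by $M^{O(N)}$ times the last maximum, which is (ii).

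\emph{Step 2: tails of type 1.} Let $K$ have type 1, and let $p\in\calP_1$ and $j\le2n-2$. Apply Lemma~\ref{lem:newton} to the groups that make up $K\times\{p\}$, with $h=((\zeta^{-1}-z_{K,p})/\tau_K)^j$. This gives
\[
\Bigl|\sum_{l\in K}a_l(\xi_l+\ii p\,\xi_l')^j\Bigr|\le M^{O(N)}|z_{K,p}|^mS_1(m).
\]
The sum is a polynomial in $p$ whose coefficients are, up to binomial factors and powers of $\ii$, the moments of total degree $j$. By Lagrange interpolation on $\calP_1$,
\begin{equation}\label{eq:norm1}
\|K\|\le M^{O(N)}|z_{K,3k_1/2}|^mS_1(m).
\end{equation}
Since $B_K\le2TX$, we have $|z_{K,3k_1/2}/z_{K,k}|^2\le1-X^8/M$ for $|k|\ge2k_1$. These squared ratios have sum at most $M^2$. By \eqref{eq:onepole}, the poles of $K$ outside the head therefore contribute at most $M^{O(N)}e^{-X^8/3}S_1(m)$. This proves (i) for type 1.

\emph{Step 3: tails of type 3.} Let $K$ have type 3. Lemmas~\ref{lem:private} and~\ref{lem:newton} give in the same way
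\begin{equation}\label{eq:norm3}
R_K:=\max_{p\in\calP_3}\|K\|_p\frac{(pw_K)^m}{\Gamma(m)}\le M^{O(N)}S_3(m).
\end{equation}
Let $k>e^{2\varepsilon}k_3$. By Lemma~\ref{lem:newton}, the $k$-th harmonics of $K$ contribute at most $M^{O(n)}\|K\|_k(kw_K)^m/\Gamma(m)$. By Lemma~\ref{lem:schur} with $q_l=e^{-B_l}$, and since $k/p\le e^{(k-p)/p}$, this is at most
\begin{equation}\label{eq:harmonic}
M^{O(n)}k^{n^2}R_K\max_{p\in\calP_3}\exp\Bigl((k-p)\Bigl(\frac mp-e^{20\varepsilon}\beta_2\Bigr)\Bigr)\le e^{-kT}R_K .
\end{equation}
Here we used $m/p\le e^{11\varepsilon}\beta_2$ and $k-p\ge\varepsilon k/2$. Summing over $k$ completes (i).

\emph{Step 4: the long truncation.} The upper bound on $E_m$ follows from \eqref{eq:norm1} and \eqref{eq:norm3}, because $|z_{K,3k_1/2}|\le M\tau_K$ for type 1 and $|c_K-x|\le M\tau_K$ for type 2. The bound on $F-\widetilde F$ follows by summing \eqref{eq:onepole} over $|k|>M^2$, where $|z_{K,k}|\ge|k|\tau_K$, and \eqref{eq:harmonic} over $k>M$, where $R_K\le E_m$.

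Suppose that $E_m=0$. Then all clusters have type 3, and all the $\mu_{K,p,j}$ in $E_m$ vanish. Fix a cluster $K$ and a slope $w$ occurring in it. Inverting a Vandermonde matrix gives $\sum_{l\in K,\,w_l=w}a_le^{-pB_l}=0$ for the $n$ primes $p\in\calP_3$. The $B_l$ in this sum are distinct, which contradicts (F1).
\end{proof}

\section{Proof of the nonvanishing theorem}\label{sec:key}
We show that at each $x\in I$ some coefficient $F(m)$ is not much smaller than $S(m)$. We first treat the case in which type 2 is nearly dominant, then remove this assumption, and finally let $x$ vary.

\subsection{The moderately saturated case}
The strategy is as follows.
\begin{enumerate}[(1)]
\item \emph{Wave packets.} We form linear combinations of the $F(m)$ to which types 1 and 3 contribute almost nothing.
\item \emph{The symbol.} We encode the terms of type 2 in a slowly varying function $P$, and locate a point where $P$ is nearly maximal.
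\item \emph{Relations.} If $F$ is small, each packet gives a linear relation between values of $P$. The relation can be read from the harmonics or from the poles.
\item \emph{Primes.} We place the packets so that only integer ratios of slopes enter these relations.
\item \emph{Inversion.} M\"obius inversion isolates the large value of $P$. The error is small because there are only $n$ terms.
\end{enumerate}

\begin{lemma}\label{lem:middle}
Let $x\in I$, $\Lambda=M/L^4$ and $W=[m_0-4\Lambda,m_0+4\Lambda]\subset\W$. Suppose that one cluster $K_0$ attains $S_2$ throughout $W$, and that $S\le e^{3A}S_2$ on $W$. Then $|F(m)|>e^{-U}S_2(m)$ for some integer $m\in W$.
\end{lemma}
\begin{proof}
An affine change of variable multiplies $F(m)$ and all sizes by factors of the same modulus, and preserves types, clusters and groups. After such a change and a rescaling of $f$, we may assume that $x=0$, $c_{K_0}=1$ and $\|K_0\|=1$. Then $S_2=1$ and $S\le e^{3A}$ on $W$. Suppose, for a contradiction, that $|F(m)|\le e^{-U}$ for all integers $m\in W$. We call a quantity \emph{negligible} if its modulus is at most $M^{O(1)}e^{-U}$, and we put
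\[
\delta=T^{-0.9},\qquad \eta=U\delta .
\]

\emph{Step 1: wave packets.} A \emph{packet} is a triple $(\lambda,\theta,\rho)$ with $|\lambda-m_0|\le2\Lambda$ and $t:=\lambda\theta\in[T,2T]$, and with either
\[
\rho=\lambda\delta\quad(\text{kind }+)\qquad\text{or}\qquad \rho=2/(\theta\delta)\quad(\text{kind }-).
\]
Thus $1/(2T)\le\theta\le2/T$ and $T^{1.1}\le\rho\le4T^{1.9}$. Define
\[
\Phi(z)=\exp\bigl(-\lambda(z-1-\ii\theta)+\tfrac14\rho^2(z-1-\ii\theta)^2\bigr).
\]
Let $z=1+r+\ii y$ with $|r|\le2U/\rho$, and let $0\le m\le2M$. Then $|z|^m\le\exp(mr+Mr^2+My^2)$, with $Mr^2\le1$ and $My^2\le2M(y-\theta)^2+8$. Hence
\begin{equation}\label{eq:gauss}
|\Phi(z)|\,|z|^m\le C\exp\bigl((m-\lambda)r+\tfrac14\rho^2r^2-\tfrac15\rho^2(y-\theta)^2\bigr).
\end{equation}
Choose integers $m_\pm$ with $\rho U\le\pm(m_\pm-\lambda)\le\rho U+1$, so that $|m_\pm-m_0|\le3\Lambda$. Put $\psi(m)=\frac1{2\pi\ii}\int_{\Re\zeta=1}\Phi(\zeta)\zeta^{m-1}d\zeta$, which is $O(1)$ by \eqref{eq:gauss}, and
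\[
Q(z)=\sum_{m_-<m\le m_+}\psi(m)z^{-m}
=\frac1{2\pi\ii}\int_{\Re\zeta=1}\Phi(\zeta)\frac{(\zeta/z)^{m_-}-(\zeta/z)^{m_+}}{z-\zeta}\,d\zeta .
\]
With $\Theta(z)=e^{-U^2/2}\max_\pm|z|^{-m_\pm}$, we claim that
\begin{align}
Q(z)&=\Phi(z)+O(\Theta(z))&&\text{if }|\Re z-1|\le3U/(2\rho),\label{eq:Qin}\\
Q(z)&=O(\Theta(z))&&\text{if }|z-1-\ii\theta|\ge4U/\rho.\label{eq:Qout}
\end{align}
Take $r=2U/\rho$ if $z$ lies in the strip of \eqref{eq:Qin}, and $r=U/\rho$ otherwise. Move the whole integral to $\Re\zeta=1+r$, and then move the term with $m_+$ to $\Re\zeta=1-r$. The residue $\Phi(z)$ appears exactly when $z$ is in the strip. On both lines $|z-\zeta|\ge U/(2\rho)$, so both integrals are $O(\Theta(z))$ by \eqref{eq:gauss}. This proves \eqref{eq:Qin}, and \eqref{eq:Qout} outside the strip. Inside the strip, \eqref{eq:Qout} follows from \eqref{eq:Qin} and from \eqref{eq:gauss} with $m=\lambda$.

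Call the packet \emph{admissible} if
\begin{align}
|z_{l,k}-1-\ii\theta|&\ge5U/\rho&&\text{for all head labels of type 1},\label{eq:adm1}\\
|kw_l-\lambda|&\ge3\rho U&&\text{for all head labels of type 3}.\label{eq:adm3}
\end{align}
Let $\calC$ be the set of clusters of type 2 with $c_K>0$ and $|\log c_K|\le U^2/M$. We show that, for an admissible packet,
\begin{equation}\label{eq:packet}
\sum_{K\in\calC}\sum_{l\in K}a_l\sum_{k\in\Z}\Phi(z_{l,k})\quad\text{is negligible.}
\end{equation}
The sum of $\psi(m)F(m)$ over $m_-<m\le m_+$ is negligible by assumption. We examine its parts.
\begin{itemize}
\item The tails $F_1-H_1$ and $F_3-H_3$ contribute a negligible amount by Proposition~\ref{prop:sizes}(i).
\item A group of type 1 contributes $\int_GQ(1/\zeta)\,d\sigma_1$. By Lemma~\ref{lem:newton}, \eqref{eq:adm1} and \eqref{eq:Qout}, this is at most $M^{O(N)}e^{3A-U^2/2}$.
\item For a group of type 3, $(\log S_G)'(m)=\log(|\zeta_G|/m)+O(1/M)$. Start from $m\in[m_-,m_+]$ and move a distance $\rho U$ toward $|\zeta_G|$. We stay in $W$, and by \eqref{eq:adm3} the function $\log S_G$ increases by at least $\rho^2U^2/(3M)\ge U^2$. So $S_3\le e^{3A-U^2}$ on $[m_-,m_+]$, and $H_3$ is negligible there.
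\item A cluster of type 2 with $\bigl|\log|c_K|\bigr|>U^2/M$ satisfies $\|K\||c_K|^{-m}\le1$ on $W$, hence $\|K\||c_K|^{-m}\le e^{-U^2/L^4}$ for $|m-m_0|\le3\Lambda$. Its contribution is negligible by \eqref{eq:onepole} and \eqref{eq:polesum}.
\item A cluster of type 2 with $c_K<0$ contributes a negligible amount by \eqref{eq:Qout}, \eqref{eq:cluster} and \eqref{eq:polesum}.
\item Let $K\in\calC$, $(c,\tau)\in\Delta_K$ and $z=c+\ii k\tau$. Then $Q(z)-\Phi(z)=O(\Theta(z))$. For $|k|\le M^2$ this is \eqref{eq:Qin}. For larger $|k|$ it follows from \eqref{eq:Qout} and the Gaussian decay of $\Phi$. By \eqref{eq:cluster} and \eqref{eq:polesum}, we may replace $Q$ by $\Phi$.
\end{itemize}
This proves \eqref{eq:packet}.

\emph{Step 2: the symbol.} For $l\in K\in\calC$, put $\kappa_l=c_l-1$ and $v_l=\log w_l$. Then $|\kappa_l|\le2U^2/M$. For $\lambda\in W$ we have $\|K\|e^{-\kappa_K\lambda}\le\|K\|c_K^{-\lambda}\le1$. So \eqref{eq:cluster} gives, for holomorphic $g$,
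\begin{equation}\label{eq:apriori}
\Bigl|\sum_{l\in K}a_le^{-\kappa_l\lambda}g(\kappa_l,v_l)\Bigr|\le M^{O(n)}\sup_{|\kappa-\kappa_K|,\,|v-v_K|<M^{-4}}|g(\kappa,v)| .
\end{equation}
Define
\[
P(\lambda,t,v)=\sum_{K\in\calC}\sum_{l\in K}a_lw_l^{1/2}\exp\Bigl(-\kappa_l\lambda+\ii ts_l-\frac{s_l^2}{\delta^2}\Bigr),\qquad s_l=v_l-v .
\]
Call $v\in\R$ \emph{active} if $|v-v_K|\le\eta$ for some $K\in\calC$. For $0\le j\le L^2$, let $\pi_j$ be the maximum of $|P|$ over
\[
|\lambda-m_0|\le(1+j/L^2)\Lambda,\qquad |t-3T/2|\le(1+j/L^2)T/4,\qquad v\in\R .
\]
By \eqref{eq:apriori}, $\pi_j\le M^{O(n)}$, and on these regions $P$ is negligible unless $v$ is active.

We also have $\pi_0\ge M^{-O(n)}$. To see this, take $v=v_{K_0}$ and place the summands of $P(m_0,3T/2,v)$ as masses at the points $(e^{-\kappa_l},e^{\ii s_l/M})\in\C^2$. The moments of this measure are the values $P(m_0+i,3T/2+j/M,v)$, which are at most $\pi_0$ for $i,j<n$. By the definition of clusters, the points from $K_0$ are at distance at least $M^{-14}$ from the others. Apply Lemma~\ref{lem:newton} with $r=M^{-15}$ to the function that vanishes near the other points and equals
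\[
\xi^i\xi'^jw^{-1/2}\exp\bigl(\kappa m_0-\tfrac32\ii Ts+s^2/\delta^2\bigr)
\]
near those from $K_0$. Here $\xi,\xi',w,\kappa,s$ are read as holomorphic functions of the point. This function is $O(1)$, so $1=\|K_0\|\le M^{O(n)}\pi_0$.

Since $M^{O(n)}<2^{L^2}$, some $j$ satisfies $\pi_{j+1}\le2\pi_j$. Let $P^*=\pi_j$ be attained at $(\lambda^*,t^*,v^*)$. Then $P^*\ge M^{-O(n)}$, the point $v^*$ is active, and
\[
|P(\lambda,t,v)|\le2P^*\qquad\text{for }|\lambda-\lambda^*|\le M/L^6,\quad|t-t^*|\le T/(4L^2),\quad v\in\R .
\]
Let $\Omega$ be the rectangle in $(\lambda,t)$ with the same center and half these dimensions. Completing the square gives, for real $y$,
\[
|P(\lambda,t+\ii y,v)|=e^{y^2\delta^2/4}\,|P(\lambda,t,v-y\delta^2/2)| .
\]
Apply Cauchy's estimate in $t$ on a disc of radius $1/\delta$, and then apply (F3) $i$ times in $\lambda$ with $h=M/(2iL^6)$. We obtain
\begin{equation}\label{eq:derivs}
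|\partial_\lambda^i\partial_t^jP|\le3P^*\,(4iL^7/M)^i\,j!\,\delta^j\qquad\text{on }\Omega\times\R .
\end{equation}

We need $P$ to be large for many values of $t$. Let $\ell=L^{-20}T$. The function $g(t)=P(\lambda^*,t,v^*)$ belongs to a translation invariant space of dimension at most $n$. If $(e_j)$ is an orthonormal basis of this space in $L^2(0,\ell)$, then $\sum_j|e_j(t_0)|^2\le n/\ell$ for some $t_0\in[0,\ell]$. The Cauchy--Schwarz inequality, applied to $g(\cdot+t^*-t_0)$, gives
\begin{equation}\label{eq:nikolskii}
|g(t^*)|^2\le\frac n\ell\int_{t^*-\ell}^{t^*+\ell}|g|^2 .
\end{equation}
Since $|g(t^*)|=P^*$ and $|g|\le2P^*$ on this interval, the set
\begin{equation}\label{eq:goodt}
\mathcal T=\bigl\{t:\ |t-t^*|\le\ell,\ \ |P(\lambda^*,t,v^*)|\ge P^*/(2\sqrt n)\bigr\}
\end{equation}
has measure at least $\ell/(8n)$.

\emph{Step 3: the relation given by a packet.} Take an admissible packet with $(\lambda,t)\in\Omega$. For $k\ge1$, put $u_k=\log(\lambda/k)$ for kind $+$, and $u_k=\log(2\pi k/\theta)$ for kind $-$. We claim that there are numbers $Y_k$ such that
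\begin{equation}\label{eq:relation}
\sum_{k\ge1:\ u_k\text{ active}}k^{-1/2}\,Y_k\ \text{ is negligible},\qquad Y_k=P(\lambda,t,u_k)+O(P^*/U).
\end{equation}
For kind $-$ we use \eqref{eq:packet} as it stands. For kind $+$ we first apply Poisson summation:
\[
\sum_{k\in\Z}\Phi(z_{l,k})=\frac{w_l}{\rho\sqrt\pi}\sum_{k\in\Z}\exp\Bigl((\ii\theta-\kappa_l)kw_l-\frac{(kw_l-\lambda)^2}{\rho^2}\Bigr).
\]
Consider a pair $(K,k)$ with $k\le0$ or $|v_K-u_k|>\eta$. Let $y=|kw_K-\lambda|/\rho$ for kind $+$, and $y=\rho|k\tau_K-\theta|$ for kind $-$. Then $y\ge U/2$, and by \eqref{eq:apriori} the pair contributes at most $M^{O(n)}e^{-y^2/5}$. These pairs are negligible in total.

For the other pairs, write $s_l=v_l-u_k$. Then $kw_l=\lambda e^{s_l}$ for kind $+$, and $k\tau_l=\theta e^{-s_l}$ for kind $-$. Divide by $e^{\ii t}\sqrt{\lambda/\pi}/\rho$ or by $\sqrt{\theta/(2\pi)}$, respectively. We obtain the sum in \eqref{eq:relation} with
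\[
Y_k=\sum_{K\in\calC:\ |v_K-u_k|\le\eta}\ \sum_{l\in K}a_lw_l^{1/2}e^{-\kappa_l\lambda+\ii ts_l-s_l^2/\delta^2}\,h_\pm(\kappa_l,s_l),
\]
where
\begin{align*}
\log h_+&=\frac s2+\ii t(e^s-1-s)-\kappa\lambda(e^s-1)+\frac{s^2-(e^s-1)^2}{\delta^2},\\
\log h_-&=-\frac s2-\ii t(e^{-s}-1+s)+\frac{s^2+(\kappa/\theta+\ii(e^{-s}-1))^2}{\delta^2}.
\end{align*}
On the complex polydisc $|\kappa|\le U^3/M$, $|s|\le U^3\delta$, both expressions are $O(U^6T^{-0.1})$, so $|h_\pm-1|\le1/U$. Therefore
\[
h_\pm-1=\sum_{i,j\ge0}h_{ij}\kappa^is^j,\qquad|h_{ij}|\le U^{-1}(M/U^3)^i(U^3\delta)^{-j}.
\]
By \eqref{eq:apriori}, the terms with $\max(i,j)>U$ contribute at most $M^{O(n)}(3/U)^U$ to $Y_k$, which is negligible. In the main term and in each remaining term, the Gaussian factor and \eqref{eq:apriori} let us restore the clusters with $|v_K-u_k|>\eta$ at negligible cost. The main term becomes $P(\lambda,t,u_k)$. The term $(i,j)$ acquires modulus $|h_{ij}\,\partial_\lambda^i\partial_t^jP|$, which is at most $3P^*U^{-1-i-j}$ by \eqref{eq:derivs}. This proves \eqref{eq:relation}.

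\emph{Step 4: choice of the packets.} Put $w^*=e^{v^*}$. Since $v^*$ is active and $w_K=B_K/c_K$, we have $e^{19\varepsilon}\beta_1\le w^*\le e^\varepsilon\beta_2$. Hence
\[
k_+:=\frac{\lambda^*}{w^*}\ge e^{9\varepsilon}k_3\ge\frac X3,\qquad
k_-:=\frac{t^*w^*}{2\pi\lambda^*}\ge\frac X{13},\qquad k_+k_-\le T .
\]
From now on, fix a sign $\pm$ for which $k_*:=k_\pm\le\sqrt T$. For every term $l$ of $f$, of any type, put $q_l=(w^*/w_l)^{\pm1}$. Let $D=L^8$.

For each $d\in\{1,\dots,D\}$ there is a prime $p_d\in[dk_*,(1+L^{-20})dk_*]$ such that
\begin{equation}\label{eq:prime}
\Bigl|\log\frac{kd}{p_dq_l}\Bigr|>4\eta\qquad\text{whenever }q_l\le2D^3,\ k\ge1\text{ and }p_d\nmid k .
\end{equation}
Indeed, fix $l$ with $q_l\le2D^3$. Every violating pair $(p,k)$ lies in the triangle
\[
0\le p\le2dk_*,\qquad|k-pq_l/d|\le5\eta\,pq_l/d,
\]
whose area is at most $40\eta dk_*^2D^3$. Violating pairs with different primes lie on different rays from the origin, since $pk'=p'k$ would give $p\mid k$. Select one pair for each violating prime and order the pairs by slope. Consecutive pairs span, with the origin, nonoverlapping lattice triangles of area at least $1/2$. Summing over $l$, we exclude at most $n(1+80\eta dk_*^2D^3)$ primes. As $\eta k_*\le UT^{-0.4}$, this is fewer than the $L^{-21}dk_*$ primes supplied by (F2).

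For $t\in\mathcal T$, define a packet of the chosen kind for each $d$ by $\lambda_d\theta_d=t$ and
\[
\lambda_d=\frac{w^*p_d}{d}\quad(\text{kind }+),\qquad\theta_d=\frac{2\pi p_d}{dw^*}\quad(\text{kind }-).
\]
In both cases $\lambda_d=\lambda^*(1+O(L^{-20}))$, so $(\lambda_d,t)\in\Omega$, and $\rho$ does not depend on $t$. One of the two admissibility conditions holds for every $t$.
\begin{itemize}
\item For kind $+$, a violation of \eqref{eq:adm3} gives $|\log(kd/(p_dq_l))|\le4\eta$ with $1\le k\le e^{2\varepsilon}k_3<p_d/d$. Then $q_l\le2$ and $p_d\nmid k$, contradicting \eqref{eq:prime}.
\item For kind $-$, a violation of \eqref{eq:adm1} gives $k\ge1$, $|\log(kd/(p_dq_l))|\le4\eta$ and $c_l\ge1-\eta$. The last inequality implies $w_l\le e^\varepsilon\beta_1$, so $q_l\le e^{-18\varepsilon}$ and $k<p_d$. This again contradicts \eqref{eq:prime}.
\end{itemize}
For each $d$ and each head label, the other condition excludes an interval of values of $t$ of length at most $12U/\delta$. Since $12DNU/\delta<\ell/(8n)$, we can fix $t\in\mathcal T$ for which all $D$ packets are admissible.

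\emph{Step 5: M\"obius inversion.} Multiply the relation \eqref{eq:relation} for the $d$-th packet by $(p_d/d)^{1/2}$, and write $q=kd/p_d$. The coefficient of $Y_k$ becomes $q^{-1/2}$, and $u_k=v^*\mp\log q$. This point is active exactly when $|\log(q/q_K)|\le\eta$ for some $K\in\calC$.

Consider first the terms with $q>D^3$. A cluster $K$ accounts for $O(1+\eta q_Kk_*)$ of them, each of size $O(q_K^{-1/2}P^*)$. The bounds on $B_K$ give $q_Kk_*\le T$ for either sign, and $k_*\le\sqrt T$. So these terms add up to
\[
O\bigl(n(D^{-3/2}+\eta T^{3/4})P^*\bigr)=O(L^{-11}P^*).
\]
In the terms with $q\le D^3$, condition \eqref{eq:prime} forces $p_d\mid k$, so $q$ is an integer multiple of $d$. Let $\mathcal Q$ be the set of integers $1\le q\le D^3$ for which $v^*\mp\log q$ is active. It contains $1$, it does not depend on $d$, and it has at most one element for each cluster, hence at most $n$ elements. By \eqref{eq:derivs}, replacing $\lambda_d$ by $\lambda^*$ changes $P$ by $O(L^{-13}P^*)$. Therefore
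\[
\sum_{q\in\mathcal Q,\ d\mid q}q^{-1/2}P(\lambda^*,t,v^*\mp\log q)=O(L^{-11}P^*),\qquad d=1,\dots,D .
\]
Multiply by the M\"obius function $\mu(d)$ and sum over $d$. The term $q=1$ receives coefficient $1$, and the terms with $1<q\le D$ disappear. A term with $q>D$ receives a coefficient bounded by the number of divisors of $q$, which is $O(q^{1/4})$. Thus
\[
|P(\lambda^*,t,v^*)|\le C\bigl(DL^{-11}+nD^{-1/4}\bigr)P^*\le2CL^{-1}P^* .
\]
This contradicts \eqref{eq:goodt}, since $n\le L$ and $L$ is large.
\end{proof}

\subsection{From one type to all three}
\begin{proposition}\label{prop:pointwise}
For every $x\in I$, there is an integer $m\in\W$ with $|F(m)|\ge e^{-2U}S(m)$.
\end{proposition}
\begin{proof}
Say that type $i\in\{1,3\}$ \emph{dominates} if $S_i\ge e^AS_j$ for both $j\ne i$ on a subinterval of $\W$ of length $T$. In that case the conclusion holds. Indeed, $\log(S_i/\gamma_i)$ is a maximum of at most $N$ affine functions, so a single group attains $S_i$ on an interval of length $T/N>N+1$. Parts (i) and (ii) of Proposition~\ref{prop:sizes} then give an $m$ with
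\[
|F(m)|\ge\bigl(e^{-A/10}-e^{-2U}-2e^{-9A/10}\bigr)S(m).
\]

There are at most $n$ clusters, so $\W$ contains an interval $W_0$ of length $M/L^3$ on which $S_2$ is attained by one cluster or is zero. Let $W_1$ be the middle third of $W_0$, and $W_2$ the middle third of $W_1$. On $\W$ we have $1/(2M)\le(\log\Gamma)''\le2/M$.

\emph{Case 1: $S_1>e^AS_2$ somewhere in $W_1$.} Either $S_2=0$, or $\log(S_G/S_2)$ is affine on $W_0$ for the group responsible. So the inequality persists on one of the outer thirds of $W_0$. If $S_3=0$, type 1 dominates. Otherwise, choose there an interval of length $M/(6NL^3)$ on which $S_1$ and $S_3$ are each attained by a single group. On it, $g=\log(S_3/S_1)$ satisfies $g''\le-1/(2M)$. Hence $\{|g|\le A\}$ consists of at most two intervals, of total length $O(\sqrt{AM})$. Its complement contains an interval of length $T$, so type 1 or type 3 dominates.

\emph{Case 2: $S_1\le e^AS_2$ on $W_1$, and $S_3>e^{3A}S_2$ somewhere in $W_2$.} If $S_2=0$, type 3 dominates. Otherwise, let $G$ be the group responsible, and move a distance $T$ in a direction in which the derivative of $\log(S_G/S_2)$ is nonnegative. Along the way this function stays above $3A-T^2/M=3A-1$. So type 3 dominates.

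\emph{Case 3: neither of the above.} Then $S\le e^{3A}S_2$ on $W_2$, and $S_2>0$ by Proposition~\ref{prop:sizes}(iii). The length of $W_2$ exceeds $8M/L^4$, and Lemma~\ref{lem:middle} gives $|F(m)|\ge e^{-U-3A}S(m)$ for some $m$.
\end{proof}

\subsection{From points to intervals}
We can now prove Theorem~\ref{thm:key}, whose statement we repeat.
\keythm*
\begin{proof}
Fix one of the at most $M$ intervals $I$ of Section~\ref{sec:clusters}. The types, the clusters and the sets $\calP_i$ do not depend on $x\in I$. Regard $\widetilde F(m)$ and $E_m$ as real functions of $x$, and for each integer $m\in\W$ let
\[
V_m=\{x\in I:\ \widetilde F(m)^2>e^{-4M}E_m^2\}.
\]
By Proposition~\ref{prop:sizes}(iii), $f^{(m-1)}$ has no zero in $V_m$. These sets cover $I$. Indeed, at each $x\in I$, Propositions~\ref{prop:pointwise} and~\ref{prop:sizes}(iii) give an $m$ with $|F(m)|\ge e^{-M}E_m>0$, and hence $|\widetilde F(m)|>e^{-2M}E_m$.

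It remains to count the components of $V_m$. Let $\Pi$ be the product of $z_{l,k}^{2m}$ over the terms of types 1 and 2 and over $|k|\le M^2$. It is a real polynomial in $x$, positive on $I$, of degree at most $10nM^3$. The function $\Pi\cdot(\widetilde F(m)^2-e^{-4M}E_m^2)$ has the form in (F1), with at most $2n^2M^2$ exponents and with polynomials of degree at most $\deg\Pi$. It either vanishes identically or has fewer than $M^6$ zeros. So $V_m$ has at most $M^6$ components. Summing over $m$ and $I$ gives at most $M^8$ intervals.
\end{proof}

\section{Proof of the zero bounds}\label{sec:zeros}
We first prove Theorem~\ref{thm:main}, and then the two corollaries.
\mainthm*
\begin{proof}
\emph{Upper bound.} Substitute $\tanh y=2\coth2y-\coth y$ in a nonconstant network with $n$ neurons, and merge equal terms. The result is a reduced coth sum $f$ with at most $2n$ terms, and it agrees with the network wherever it is analytic. By Rolle's theorem, each interval of Theorem~\ref{thm:key} contains at most $2M$ zeros. The total is at most $M+2M^9\le\max(2n,L_0)^{10^6}$.

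\emph{Lower bound.} Since $Z(n)\ge1$, we may assume that $n$ is large. The function $g(t)=\tanh(e^t)$ has simple poles at $t_k+\ii\pi(\frac12+\Z)$, where $t_k=\log(\pi k/2)$ and $k$ is odd and positive. Its residue $r_k$ at $t_k+\ii\pi/2$ has modulus $2/(\pi k)$.

Fix an odd $k$ with $3\le k\le n^{1/3}$, and a real $t$ with $|t-t_k|\le1/(4k)$. Every other $t_{k'}$ is at distance at least $3/(2k)$ from $t_k$. So the circle about $t$ of radius $R=(\pi^2/4+k^{-2})^{1/2}$ encloses only the poles $t_k\pm\ii\pi/2$, and stays at distance at least $c/k^2$ from all poles. On this circle $e^z$ is at distance at least $c/k^2$ from the poles of $\tanh$, so $|g|\le Ck^2$. With $\zeta=t_k+\ii\pi/2-t$, the residue theorem gives
\[
\frac{g^{(n)}(t)}{n!}=-2\Re\bigl(r_k\zeta^{-n-1}\bigr)+O(k^2R^{-n}).
\]
Since $(R/|\zeta|)^n\ge\exp(cn/k^2)\ge\exp(cn^{1/3})$, the error is smaller than $|r_k\zeta^{-n-1}|$. As $t$ crosses its interval, the argument of $\zeta^{-n-1}$ changes by at least $cn/k$. Hence $g^{(n)}$ has at least $cn/k$ sign changes there, after decreasing $c$. The intervals for different $k$ are disjoint, so $g^{(n)}$ has at least $cn\log n$ sign changes. Finally, for $x>0$,
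\[
h^{-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\tanh(e^{jh}x)\longrightarrow g^{(n)}(\log x)\qquad\text{as }h\to0 .
\]
The left side is a network with $n+1$ neurons, and for small $h$ it inherits these sign changes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binomials}]
Write $g$ and $h$ for the two products. We may assume that neither is zero, and by symmetry it suffices to count positive roots $y=e^x$. Discard the at most $2n$ positive roots of the factors. Each remaining root is a zero of $\varphi(x)=\log|g(e^x)/h(e^x)|$. For $p>q$ and $\alpha\beta\ne0$, the derivative of $\log|\alpha e^{px}+\beta e^{qx}|$ is
\[
\frac{p+q}2+\frac{p-q}2\tanh\frac{(p-q)(x-x_0)}2
\]
for some real $x_0$ if $\alpha\beta>0$, and the same expression with $\coth$ if $\alpha\beta<0$. So $\varphi'$ is either a reduced coth sum with at most $4n$ terms or a constant.

In the first case, cut the intervals of Theorem~\ref{thm:key} at the discarded points and apply Rolle's theorem to $\varphi$ on each piece. In the second case, the rational function $g/h$ equals $\gamma y^k$ for some $\gamma\in\R$ and $k\in\Z$. Then $g+h=h\,(1+\gamma y^k)$ has at most $n+1$ positive roots.
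\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
We restrict to a line, as in \cite{XX} and \cite[Section~3.2]{BGMP}. Suppose that the difference of the two networks is not constant. After merging neurons, it has at most $2n$ of them, with $a_i\ne0$, $w_i\ne0$, and pairs $(w_i,b_i)$ that are distinct up to sign. There are at most $4n^2$ nonzero vectors among the $w_i$ and the $w_i\pm w_j$ with $i<j$. Each is orthogonal to $(1,t,\dots,t^{d-1})$ for at most $d-1$ values of $t$. So one of the listed directions is orthogonal to none of them.

On the line through the origin in that direction, the slopes are nonzero and the pairs remain distinct up to sign. The restriction is therefore not identically zero \cite{Su}, and it cannot vanish at $Z(2n)+1$ points. Hence the difference is constant, and this constant is zero.
\end{proof}

\section{Conclusion}
The largest number of real zeros of a shallow tanh network grows faster than linearly and at most polynomially in the width, with no condition on the parameters (Theorem~\ref{thm:main}). The same argument bounds the real roots of a sum of two products of binomials (Corollary~\ref{cor:binomials}) and gives identifying sets of polynomial size (Corollary~\ref{cor:samples}).

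Three questions are not settled here. The first is the true order of $Z(n)$: our exponent is so large that the upper bound improves on $2^n-1$ only for very wide networks. The second is the case of factors with three or more monomials, whose complex zeros no longer form a single arithmetic progression in the logarithmic variable. The third is the number of connected components of a decision region in several variables, which a count along lines does not control.

\section*{Declaration on the use of AI}
This paper, including its proofs, was produced by an AI model. It has not been independently refereed.

{\small
\begin{thebibliography}{99}
\bibitem{BS} M. Bianchini and F. Scarselli. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 25:1553--1565, 2014.
\bibitem{BKLNZ} G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.
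\bibitem{BGMP} I. Bioli, I. C. Gonnella, C. Marcati, and F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
\bibitem{BE} P. Borwein and T. Erd\'elyi. A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.}, 476:127--141, 1996.
\bibitem{Er} T. Erd\'elyi. Inequalities for exponential sums. \emph{Sb. Math.}, 208:433--464, 2017.
\bibitem{Fe} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.}, 10:507--555, 1994.
\bibitem{Gh} B. Gharesifard. On the topology of neural network superlevel sets. arXiv:2603.02973, 2026.
\bibitem{GKPS} B. Grenet, P. Koiran, N. Portier, and Y. Strozecki. The limited power of powering: polynomial identity testing and a depth-four lower bound for the permanent. arXiv:1107.1434, 2011.
\bibitem{In} A. E. Ingham. On the difference between consecutive primes. \emph{Quart. J. Math.}, 8:255--266, 1937.
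\bibitem{Ko} P. Koiran. Shallow circuits with high-powered inputs. arXiv:1004.4960, 2010.
\bibitem{KPT} P. Koiran, N. Portier, and S. Tavenas. A Wronskian approach to the real $\tau$-conjecture. \emph{J. Symbolic Comput.}, 68:195--214, 2015.
\bibitem{LL} P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.
\bibitem{Po} G. P\'olya. \"Uber die Nullstellen sukzessiver Derivierten. \emph{Math. Z.}, 12:36--60, 1922.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem{So} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.
\bibitem{Su} H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 5:589--593, 1992.
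\bibitem{Ti} E. C. Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}. Second edition, Oxford University Press, 1986.
\bibitem{Tu} P. Tur\'an. \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem{VB} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.}, 376:107485, 2021.
\bibitem{XX} Y. Xia and Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.
\end{thebibliography}}

\appendix
\section{Proof of the interpolation lemmas}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Let $r'=r/(3\nu)$. For each coordinate $i$, list the $i$-th coordinates of the points as $\zeta_{i,1},\dots,\zeta_{i,\nu}$, with repetitions if needed. Let $\Omega_i$ be the union of the closed discs of radius $r'$ about them. A component of $\prod_i\Omega_i$ has diameter at most $2\nu r'<r$, so it lies in $V$ if it contains one of the points. Redefine $h$ to be zero near the other components.

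Newton's formula in each variable shows that, at the points carrying $\sigma$,
\[
h(\zeta)=\sum_{j\in\{0,\dots,\nu-1\}^d}h_j\prod_{i=1}^d\prod_{k=1}^{j_i}(\zeta_i-\zeta_{i,k}),
\]
where the divided differences are
\[
h_j=\frac1{(2\pi\ii)^d}\int_{\prod_i\partial\Omega_i}\frac{h(\zeta)\,d\zeta}{\prod_{i=1}^d\prod_{k=1}^{j_i+1}(\zeta_i-\zeta_{i,k})}.
\]
Each $\partial\Omega_i$ has length at most $2\pi\nu r'$ and stays at distance at least $r'$ from the $\zeta_{i,k}$. Hence $|h_j|\le(\nu r'^{-\nu})^d\sup_V|h|$. The moduli of the coefficients of each Newton polynomial have sum at most $3^{d\nu}$. Integrating the $\nu^d$ terms against $\sigma$ and using $\nu^2\le4^\nu$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
By scaling, we may take $q=1$. After merging equal $q_l$ and adding terms with $\alpha_l=0$, we may assume that $1\ge q_1>\dots>q_n>0$. Solve the system $q_l^k=\sum_j y_jq_l^{p_j}$, $1\le l\le n$, by Cramer's rule. The bialternant formula gives
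\[
|y_j|=s_{\lambda'}(q_1,\dots,q_n)/s_\lambda(q_1,\dots,q_n),
\]
where $s_\lambda$ is the Schur polynomial attached to the exponents $p_1,\dots,p_n$, and $s_{\lambda'}$ is obtained by replacing $p_j$ with $k$. In particular, $\lambda_i'\ge\lambda_i$ for all $i$.

A Schur polynomial is a sum of monomials indexed by semistandard tableaux, and the entries in row $i$ of such a tableau are at least $i$. Therefore
\[
s_\lambda\ge\prod_iq_i^{\lambda_i},\qquad
s_{\lambda'}\le s_{\lambda'}(1,\dots,1)\prod_iq_i^{\lambda_i'}\le k^{n^2}\prod_iq_i^{\lambda_i},
\]
where the last step uses Weyl's dimension formula. So $|y_j|\le k^{n^2}$. Multiplying the $l$-th equation by $\alpha_l$ and summing over $l$ completes the proof.
\end{proof}

\end{document}
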